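# Quantifier-Free Ensemble Logic over Convex Annotations of Logarithmic Precision: Near-Cubic in the Plane, Unbounded Exponent in Space

Claude

*Autonomous unpublished manuscript*

## Abstract

**Objective:** Ensemble Logic specifies spatial patterns by Boolean operations, displacement, and dilation and erosion with Euclidean balls. General methods evaluate a quantifier-free formula of modal depth $k$ on $N$ annotations in time $N^{2^{O(k)}}$. We determine when this growth of the exponent is necessary.

**Materials and methods:** Formulas are fixed and quantifier-free. Each label is a family of disjoint, bounded, convex semi-algebraic pieces of bounded description length. A record has $N$ pieces, described with $b$-bit rational constants. The planar analysis counts corners that are $\delta$-separated and lie within $\delta^2$ of a line.

**Results:** In the plane, the set of points satisfying a formula has size $O(N^3b^k)$ and is computed exactly with $O(N^3b^{k+1})$ arithmetic operations. The exponent 3 is attained at depth one, and the power of $b$ must grow linearly with $k$. In dimension at least three, the optimal exponent of $N$ is $2^{\Theta(k)}$, already for $b=O(\log N)$, with a constant depending on the formula. These bounds are unconditional. At that precision, deciding truth at one point is fixed-parameter tractable in the plane and W[1]-hard in space.

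**Conclusions:** Up to factors polynomial in the precision for each formula, exact quantifier-free evaluation over convex annotations has exponent 1 on the line, exponent 3 in the plane, and no bounded exponent in space.

## 1 Introduction

Annotated images are queried through metric relations: a cell lies near a vessel, a margin surrounds a lesion, a deposit contains a ball of given radius. Ensemble Logic (EL; Zhang, 2024) expresses such relations with the same three operators that it uses for time.

Zhang et al. (2026) identify these operators with translation, dilation, and erosion. On a timeline they compute the *support* of a quantifier-free formula, the set of points where it holds, by linear passes over interval endpoints. In Euclidean space they prove that supports are semi-algebraic. That closure theorem leaves open how large a support can be and what it costs to compute.

Known tools suggest a poor answer. Quantifier elimination raises the size to a constant power at every modal operator. For polygons, a single dilation has linear size, but an intersection may square the size. Alternating the two operations therefore gives bounds whose exponent doubles with each level of nesting.

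We show that this doubling is real in space, whereas in the plane the exponent of $N$ stops at three. The planar bound depends on numerical precision in an essential way. With polynomially many bits, planar formulas again produce supports of arbitrarily high polynomial size.

### 1.1 Contributions

All results concern quantifier-free formulas and the convex ensembles of Definition 2. Here $N$ is the number of pieces, $b$ the precision, and $k$ the modal depth. Implied constants may depend on the formula.

- **C1 (Planar algorithm).** Supports have size $O(N^3b^k)$ and are computed with $O(N^3b^{k+1})$ operations (Theorem 1). To our knowledge, no formula-independent exponent of $N$ was known, even for polygons.
- **C2 (Sharpness).** Size $\Omega(N^3)$ occurs at depth one. At depth $5t$ and precision $O(N)$, size $\Omega(N^t)$ occurs (Theorem 2).
- **C3 (Space).** In dimension at least three, depth $4t$ gives $\Omega(N^{2^t})$ connected components at precision $O(\log N)$ (Theorem 3).
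- **C4 (Decision problem).** With the formula as parameter, truth at one point is fixed-parameter tractable in the plane at precision $O(\log N)$. It is W[1]-hard in the plane at precision $O(N)$, and in space at precision $O(\log N)$ (Theorem 4).

### 1.2 Organization

Section 2 reviews related work, and Section 3 fixes the logic and its models. Section 4 develops the geometry of planar supports. Section 5 presents the algorithm, and Section 6 states the lower bounds. The Appendix proves the four theorems.

## 2 Background

### 2.1 The Operators by Example

Let $T$, $L$, and $V$ label tumor, lymphocytes, and vessels in a tissue section. The formula $\Diamond_{100}\Box_{100}T$ marks the tumor regions covered by discs of radius 100 that fit inside the tumor. The formula
$$V\wedge\Diamond_{20}(L\wedge\Diamond_{100}\Box_{100}T)$$
marks the parts of vessels near a lymphocyte in such a region. Each conjunction creates corners where boundaries cross. Each dilation turns corners into circular arcs, which the next conjunction may cross again. This feedback is what must be bounded.

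### 2.2 Spatial Logics and Offset Algorithms

*Spatial model checking.* Distance modalities on voxel images are evaluated by distance transforms, at a cost governed by the number of voxels (Banci Buonamici et al., 2020). Bezhanishvili et al. (2022) check topological and reachability formulas exactly on polyhedra. Their operators preserve a given triangulation, which dilation does not.

*Offsets.* Rossignac and Requicha (1986) combine offsets with Boolean operations in solid modeling. One planar offset of a polygon has linear complexity (Kedem et al., 1986) and can be obtained from a Voronoi diagram (Yap, 1987). The closest compositional results we know concern particular expressions. Berberich et al. (2012) compute a cascade of three offsets in $O(N\log N)$ time, and van Kreveld et al. (2022) bound the intersection of two dilated polygons.

*Borrowed ideas.* Describing a union of equal discs by four envelopes per grid square is a standard device; see Agarwal et al. (2019). Thin boxes and dyadic classes of angles are familiar from work on circle tangencies (Wolff, 2000), and bounds depending on spread from Erickson (2003). Our construction in space crosses two families at different scales, as do Brönnimann and Devillers (1999) for a single union of unit balls.

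### 2.3 Earlier Work on Ensemble Logic

Table 1 places the present results within the study of EL.

**Table 1.** Model checking for Ensemble Logic.

| | Droste and Zhang (2026) | Zhang et al. (2026) | This paper |
|---|---|---|---|
| Domain | $\mathbb N$ | $\mathbb Q$; also $\mathbb R^n$ | $\mathbb R^n$ |
| Models | Finite traces | Interval ensembles; semi-algebraic sets | Convex ensembles |
| Results | Polynomial data complexity | Polynomial data complexity over $\mathbb Q$; closure over $\mathbb R^n$ | Quantifier-free exponent, up to precision factors: 3 for $n=2$, $2^{\Theta(k)}$ for $n\ge3$ |

## 3 Ensemble Logic Over Euclidean Space

### 3.1 Syntax and Semantics

We use the variable-free formulas of $\mathsf{EL}(\mathbb R^n)$,
$$\varphi,\psi::=p\mid\neg\varphi\mid\varphi\wedge\psi\mid\varphi_u\mid\Diamond_r\varphi\mid\Box_r\varphi ,$$
with $u\in\mathbb Q^n$ and rational $r>0$. The *depth* of a formula is the nesting depth of $\Diamond$ and $\Box$.

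**Definition 1 (Supports).** Each label $p$ denotes a subset of $\mathbb R^n$. The connectives act as complement and intersection, and the operators act by
$$A_u=A-u,\qquad \Diamond_rA=\{x\mid d(x,A)<r\},\qquad \Box_rA=(\Diamond_r(A^c))^c .$$
The set denoted by a formula is its *support*. We often use the same symbol for both.

### 3.2 Labeled Convex Ensembles

Intervals are the convex subsets of a line, which suggests the following spatial version of an interval ensemble. A *description* of a set is a first-order formula over $(\mathbb R,+,\cdot,<)$, with rational constants, that defines it. Each constant counts as one symbol. Fix a bound $\Delta$ on description length.

**Definition 2.** A *convex ensemble* is a finite family of pairwise disjoint, non-empty, bounded convex sets, called *pieces*, each given by a description of length at most $\Delta$. A *record* assigns a convex ensemble to each label of the formula, and the label denotes its union. We write $N$ for the total number of pieces. The *precision* $b$ bounds the bit length of all numerators and denominators. We assume $N,b\ge2$.

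Points, segments, discs, and ellipses are pieces. Arbitrary polygonal regions are covered by triangulating them. Pieces of different labels may overlap.

Implied constants depend on the formula, $\Delta$, and $n$. Upper bounds hold for every $\Delta$, and lower bounds hold once $\Delta$ exceeds a constant depending only on $n$. Distinct pieces of an ensemble have distinct descriptions, so $\log N=O(b)$.

### 3.3 Simple Sets

A set is *simple* if it has a description of length $O(1)$ with constants of $O(b)$ bits. For a fixed formula we compose only boundedly many constructions, so these implied constants stay bounded.

To *compute* a support is to list a partition of it into connected simple sets. Its *size* is the number of parts, which is at least the number of connected components. An *operation* is an arithmetic operation or comparison on rationals of $O(b)$ bits.

We use five standard facts. The first three follow from quantifier elimination, cylindrical decomposition, and Cauchy's root bound (Bochnak et al., 1998; Basu et al., 2006). The last two are the Davenport–Schinzel and plane-sweep bounds (Sharir and Agarwal, 1995).

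- **(S1)** First-order constructions on $O(1)$ simple sets give simple sets, and first-order questions about them take $O(1)$ operations. A simple set has $O(1)$ components, each simple. A simple planar set of dimension at most one is a disjoint union of $O(1)$ *features*, meaning simple points and simple open analytic arcs.
- **(S2)** The distance between distinct simple points lies between $2^{-O(b)}$ and $2^{O(b)}$.
- **(S3)** A Boolean expression of size $O(m)$ in simple subsets of $\mathbb R^n$ can be partitioned into $O(m^{c_n})$ connected simple sets with $O(m^{c_n})$ operations. The constant $c_n$ depends only on $n$.
- **(S4)** The upper envelope of $m\ge2$ simple partial functions of one variable consists of $O(m\log m)$ features. It is computed with $O(m\log^2m)$ operations.
- **(S5)** Suppose $O(1)$ planar subdivisions have $m$ features in total, and features of different subdivisions have $I$ isolated intersection points. Their overlay has a refinement into $O(m+I)$ connected simple cells, computed with $O((m+I)\log(m+I))$ operations.

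Displacement commutes with all other operators. We therefore move it to the labels and treat each displaced label as a new one. We also write $\Box_r$ as $\neg\Diamond_r\neg$.

**Proposition 1.** *The support of a formula of depth $k$ in $\mathbb R^n$ is computed with $O(N^{c_n^{k+1}})$ operations.*

*Proof.* Dilation distributes over unions and preserves simplicity. Apply (S3) at depth zero and once after each layer of dilations. ∎

## 4 Planar Supports

Throughout Sections 4 and 5, fix $n=2$ and a formula of depth $k\ge1$. Let $R_j$ be the set of signed sums of at most $j$ of its radii, with repetition allowed. Thus $R_0=\{0\}$. Put $R=R_k$.

### 4.1 Primary Arcs and Corners

Cut the boundary of each piece into $O(1)$ features, called *outline* points and arcs. Give each outline arc $\gamma$ a unit normal field $\nu_\gamma$, with signed curvature $\kappa$. We cut finely enough that:

1. membership in the piece is constant along $\gamma$;
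2. the tangent of $\gamma$ turns by less than $\pi/2$;
3. for each $\rho\in R$, the function $1-\rho\kappa$ vanishes everywhere or nowhere on $\gamma$.

The map $a\mapsto a+\rho\nu_\gamma(a)$ has derivative $1-\rho\kappa$ times the unit tangent. Its image $\gamma_\rho$ is therefore either a point or an injectively parametrized analytic arc with the same normals. The arcs $\gamma_\rho$, for $\rho\in R$, are the *primary arcs*. There are $O(N)$ of them, and $\Pi$ denotes their union.

Let $W_0$ consist of the outline points, the $\gamma_\rho$ that are points, the endpoints of primary arcs, and the isolated intersection points of two primary arcs. It has $O(N^2)$ points. By analyticity:

**(P)** All primary arcs through a point outside $W_0$ coincide near that point.

Let $\mathcal D_j$ be the family of supports of subformulas $\Diamond_r\psi$ of depth at most $j$. Let $\mathcal S_j$ consist of the boundaries of the pieces and of the members of $\mathcal D_j$, and let $\Sigma_j$ be their union.

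**Definition 3 (Corners).** A point of $\Sigma_j$ is *regular* if all members of $\mathcal S_j$ containing it coincide near it with one analytic arc through it. For $j\ge1$, the set $W_j$ of *corners* consists of $W_0$ and the non-regular points of $\Sigma_j$.

By (P), the non-regular points of $\Sigma_0$ already lie in $W_0$. Also $W_j\subseteq W_{j+1}$.

By (S3) and induction, each member of $\mathcal S_j$ is a finite union of features. A non-regular point is a point feature, an endpoint of an arc, or an isolated intersection of two arcs. Hence $W_j$ is a finite set of simple points.

The next property holds for pieces and for the open sets in $\mathcal D_j$, and Boolean operations preserve it.

**(L)** If $A$ is the support of a subformula of depth at most $j$, then $\partial A\subseteq\Sigma_j$. Near a point of $\Sigma_j\setminus W_j$, the set $A$ is a union of some of three sets: the arc of $\Sigma_j$ and its two sides.

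For $D=\Diamond_rA$ we have $\partial D=\{x\mid d(x,A)=r\}$. A *normal* at $x\in\partial D$ is a unit vector $\nu$ with $x-r\nu\in\overline A$. The open disc of radius $r$ about $x-r\nu$ misses $\partial D$, so
$$\nu\cdot(x'-x)\ \ge\ -\frac{|x'-x|^2}{2r}\qquad\text{for all }x'\in\partial D. \tag{1}$$

For $D\in\mathcal D_{j+1}$, define
$$K_j(D)=\{x\in\partial D\mid x-\rho\nu\in W_j\text{ for some normal }\nu\text{ at }x\text{ and some }\rho\in R_{j+1}\}.$$
This is the part of the boundary generated by corners. It is compact, and it is covered by $W_j$ and the circles with center in $W_j$ and radius in $R_{j+1}$.

**Lemma 1 (Where corners arise).** *Let $0\le j<k$ and $D\in\mathcal D_{j+1}$. Near every $x\in\partial D\setminus(W_0\cup K_j(D))$, the set $\partial D$ coincides with a primary arc $\gamma_\rho$, where $\rho\in R_{j+1}$. Consequently,*
$$W_{j+1}\subseteq W_0\cup\bigcup_{D\in\mathcal D_{j+1}}K_j(D).$$

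*Proof.* Use induction on $j$, and write $D=\Diamond_rA$. Let $a=x-r\nu$ be any point of $\overline A$ nearest to $x$. Then $a\in\partial A$, and $a\notin W_j$ because $x\notin K_j(D)$. By (L), the set $\Sigma_j$ is near $a$ an analytic arc contained in $\overline A$. This arc is perpendicular to $\nu$.

By induction, $\Sigma_j$ is covered by finitely many points, the arcs $\gamma_\rho$ with $\rho\in R_j$, and circles with center in $W_j$ and radius in $R_j$. For $j=0$ this holds without circles. By analyticity, the arc coincides near $a$ with one of these curves. A circle is impossible, since its center would be $x-(r+\rho)\nu$ with $\rho\in R_j$.

Hence $a=\gamma(s)+\rho\nu_\gamma(s)$ for some parameter $s$, and
$$x=\gamma(s)+\rho'\nu_\gamma(s),\qquad \rho'=\rho\pm r\in R_{j+1}.$$
Since $x\notin W_0$, the set $\gamma_{\rho'}$ is an arc and $1-\rho'\kappa(s)\ne0$. Each triple $(\gamma,\rho,\rho')$ accounts for at most one nearest point, so there are finitely many nearest points.

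Let $x'$ be close to $x$. A point of $\overline A$ nearest to $x'$ is close to one of these points $a$, and so lies on the corresponding arc $\gamma_\rho$. Therefore
$$x'=\gamma(s')+(\rho\pm d(x',A))\,\nu_\gamma(s'),$$
with $s'$ close to $s$ and the same sign as before. The map $(s',\lambda)\mapsto\gamma(s')+\lambda\nu_\gamma(s')$ has nonzero Jacobian at $(s,\rho')$, so it is locally injective. Thus $d(x',A)=r$ if and only if $x'\in\gamma_{\rho'}$. By (P), the arcs $\gamma_{\rho'}$ arising from different points $a$ coincide near $x$.

This proves the first assertion. The second follows from the first and (P). ∎

In particular, $W_k$ and all sets $K_j(D)$ lie within distance $k\max R$ of $W_0$.

### 4.2 Flat Sets of Corners

The total number of corners is too weak an induction hypothesis, because every corner might produce an arc that crosses every annotation. We track a smaller quantity.

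**Definition 4 (Flat sets).** Let $0<\delta\le1$. A finite set is *$\delta$-flat* if its points are pairwise at distance at least $\delta$ and all lie within distance $\delta^2$ of one line. Let $F_j$ be the largest cardinality of a subset of $W_j$ that is $\delta$-flat for some $\delta$.

The next lemma says that a flat set on a dilated boundary must come from flat sets of earlier corners.

**Lemma 2 (Propagation of flatness).** *For $D\in\mathcal D_{j+1}$, every $\delta$-flat subset of $K_j(D)$ has $O(F_j\log(2/\delta))$ points.*

*Proof.* Let $D=\Diamond_rA$, and take the line to be the first coordinate axis. For each point $x$ of the set, choose a normal $\nu=(\nu_1,\nu_2)$ and $\rho\in R$ such that $c=x-\rho\nu\in W_j$. Let $\theta$ be the least power of two with $\theta\ge\max(\delta,|\nu_1|)$. Then $\delta\le\theta\le1$, and either $\theta<2\delta$ or $|\nu_1|>\theta/2$.

Classify the points by $\theta$, $\rho$, and the signs of $\nu_1$ and $\nu_2$. There are $O(\log(2/\delta))$ classes. Fix one, and let $\varsigma=\pm1$ be its sign of $\nu_2$.

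*The class is covered by $O(F_j)$ discs of radius $O(\theta)$.* We have $|\nu_2-\varsigma|\le\nu_1^2\le\theta^2$. The centers therefore satisfy
$$|c_2+\rho\varsigma|\le(1+|\rho|)\theta^2 .$$
Cut this strip into $O(1)$ strips of width $\theta^2$. In each, a maximal $\theta$-separated subset of $W_j$ is $\theta$-flat, so it has at most $F_j$ points. Hence $O(F_j)$ discs of radius $\theta$ cover the centers. Each $x$ lies within $2|\rho|\theta$ of $c+(0,\rho\varsigma)$, which gives the claimed covering.

*The class is $\Omega(\theta)$-separated.* This is immediate if $\theta<2\delta$. Otherwise take two of its points $x,x'$, at distance $\ell\ge\delta$. Their normals have first coordinates of the same sign. We may therefore name the points so that the normal $\nu$ at $x$ satisfies $\nu_1(x_1'-x_1)\le0$. Since $|x_2'-x_2|\le2\delta^2$, inequality (1) gives
$$-\frac{\ell^2}{2r}\le\nu\cdot(x'-x)\le-\frac\theta2(\ell-2\delta^2)+2\delta^2\le-\frac{\theta\ell}{2}+3\ell^2 .$$
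Thus $\ell\ge\theta/(6+1/r)$.

Each covering disc consequently contains $O(1)$ points of the class. ∎

**Corollary 1.** *We have $F_j=O(N^2b^j)$. For $D\in\mathcal D_{j+1}$, a simple line meets $K_j(D)$ in $O(N^2b^{j+1})$ points.*

*Proof.* By (S2), the corners are $\delta_0$-separated for some $\delta_0=2^{-O(b)}\le1$. A $\delta$-flat set of corners is therefore also $\max(\delta,\delta_0)$-flat. Lemmas 1 and 2 give
$$F_{j+1}\le|W_0|+O(bF_j),$$
and $F_0\le|W_0|=O(N^2)$.

A point of $K_j(D)$ on a simple line is a corner or an intersection of the line with a simple circle. These points are simple and collinear, so they form a $2^{-O(b)}$-flat set. Apply Lemma 2 again. ∎

### 4.3 Crossings

Corollary 1 controls crossings with lines. Convexity reduces curved outlines to this case. For each piece, choose a simple leftmost and a simple rightmost point of its closure. Draw the vertical lines through them and, if the points differ, the line through both. These $O(N)$ simple lines are the *guide lines*.

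**Lemma 3.** *An open face of the arrangement of guide lines meets the closures of at most two pieces of each ensemble.*

*Proof.* The face lies in an open vertical slab that contains no vertical guide line. Every piece whose closure meets the face spans this slab. Disjoint convex pieces spanning the slab occur in the same order on all its vertical lines.

Given three such pieces, consider the line through the extreme points of the middle one. Within the slab, the lowest piece is weakly below this line and the highest is weakly above it. The face lies strictly on one side, so it misses the closure of one of them. ∎

**Lemma 4 (Two dilated boundaries).** *Let $A,A'$ be planar sets, and let $Q$ be a square of diameter at most $\min(r,r')/5$. Let $\mathcal E$ and $\mathcal E'$ each be a family of pairwise disjoint features, contained in $Q\cap\partial\Diamond_rA$ and $Q\cap\partial\Diamond_{r'}A'$, respectively. Then $O(|\mathcal E|+|\mathcal E'|)$ pairs from $\mathcal E\times\mathcal E'$ intersect.*

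*Proof.* For a unit vector $u$, let $P_u$ be the set of points of $Q\cap\partial\Diamond_rA$ having a normal within $1/10$ of $u$. Define $P'_u$ in the same way from $A'$. If $e$ is the unit direction between two points of $P_u$, then (1), applied at both points, gives $|u\cdot e|\le1/5$. The same holds for $P'_u$.

By (1), a normal at a point of an arc is perpendicular to the arc. After cutting each arc into $O(1)$ features, we may thus assume that each member of $\mathcal E$ lies in some $P_u\cup P_{-u}$, with $u$ from a fixed finite set. Likewise each member of $\mathcal E'$ lies in some $P'_{u'}\cup P'_{-u'}$.

Fix $u$ and $u'$. Choose a unit vector $e$ with $|u\cdot e|>1/5$ and $|u'\cdot e|>1/5$, and project along $e$ onto a line. The projection is injective on each of the four sets. The features of either family therefore project to intervals that cover no point more than twice.

Charge each intersecting pair of intervals to one whose left endpoint is rightmost. The other interval contains that endpoint or the points immediately to its right. Each interval is thus charged at most four times. ∎

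## 5 Model-Checking Algorithm

The algorithm works in a grid of closed squares with rational side length. Their diameter is at most one fifth of the smallest radius in the formula.

**Lemma 5 (Dilation in one square).** *Let $Q$ be a simple grid square, and let $r$ be a radius of the formula. Let $A$ be a union of at most $m\ge2$ compact simple sets disjoint from $Q$. Then $Q\cap\partial\Diamond_rA$ is a disjoint union of $O(m\log m)$ features. The induced subdivision of $Q$, with the cells in $\Diamond_rA$ marked, is computed with $O(m\log^2m)$ operations.*

*Proof.* The four closed half-planes bounded by the sides of $Q$ and facing away from it cover $A$. Let $A^-$ be the part of $A$ in the lower one, and put
$$f(\xi)=\max\Bigl\{a_2+\sqrt{r^2-(\xi-a_1)^2}\ \Bigm|\ a\in A^-,\ |\xi-a_1|\le r\Bigr\}.$$
For $x\in Q$, we have $d(x,A^-)<r$ exactly when $x_2<f(x_1)$, and $d(x,A^-)=r$ exactly when $x_2=f(x_1)$. The function $f$ is the upper envelope of at most $m$ simple partial functions, so (S4) applies.

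Treat the other three half-planes alike. By Lemma 4 and (S5), the four graphs have an overlay of size $O(m\log m)$ in $Q$. A cell belongs to the dilation if it lies strictly on the dilated side of some graph. It belongs to the boundary if it lies on some graph and is not in the dilation. ∎

Let $\Lambda$ be $\max R$ plus the diameter of a square. Let $\mathcal Q_j$ be the set of squares within distance $(2k-j+1)\Lambda$ of $W_0$. There are $O(N^2)$ such squares. If $Q\in\mathcal Q_{j+1}$ and $r$ is a radius of the formula, every square within distance $r$ of $Q$ belongs to $\mathcal Q_j$. Write $\Omega$ for the union of $\mathcal Q_k$.

**Algorithm 1. Support of a planar formula**

*Input:* a record and a quantifier-free formula $\varphi$ of depth $k$.
*Result:* a partition of the support into connected simple sets.

1. Compute the primary arcs, $W_0$, and the sets $\mathcal Q_j$.
2. For $Q\in\mathcal Q_0$, let $\mathcal A_0(Q)$ be the subdivision of $Q$ by the outline arcs and $W_0$. Record the labels true on each cell.
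3. For $j=0,\dots,k-1$ and $Q\in\mathcal Q_{j+1}$:
   - For each $D=\Diamond_rA\in\mathcal D_{j+1}$, collect the closures of the simple cells contained in $A$ from all $\mathcal A_j(Q')$ with $Q'$ within distance $r$ of $Q$. If one of them meets $Q$, mark all of $Q$ as lying in $D$. Otherwise apply Lemma 5.
   - Overlay the results with $\mathcal A_0(Q)$ to obtain $\mathcal A_{j+1}(Q)$. Evaluate the subformulas of depth at most $j+1$ on its cells.
4. Cut the complement of $\Omega$ along $\Pi$. Give each resulting edge or face the truth value of its continuation into $\Omega$.
5. Return the cells on which $\varphi$ holds, assigning shared sides to one square.

### 5.1 Complexity Analysis

**Theorem 1 (Planar data complexity).** *Fix a quantifier-free formula of $\mathsf{EL}(\mathbb R^2)$ of depth $k\ge1$. On records of $N$ convex pieces with precision $b$, Algorithm 1 computes its support exactly. The output has size $O(N^3b^k)$, and the algorithm uses $O(N^3b^{k+1})$ operations. If all pieces are points, the output has size $O(N\log^kN)$.*

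*Proof.* See Appendix A.1. ∎

No general-position assumption is made. Tangencies, shared boundaries, and lower-dimensional parts of the support are all retained.

## 6 Limits of Exact Evaluation

### 6.1 Size of Supports

**Theorem 2 (Sharpness in the plane).**

1. *There is a formula of depth one whose support has $m^3$ components on a record of $3m$ segments with precision $O(\log m)$, for every $m\ge2$.*
2. *For every $t\ge1$ there is a formula of depth $5t$ whose support consists of $(4m)^t$ points on a record with $N=O(m)$ and $b=O(m)$, for every $m\ge2$. The record consists of one point and horizontal segments at algebraic heights.*

*Proof.* See Appendix A.2. ∎

By part 2, any bound $O(N^3b^c)$ for depth $5t$ has $c\ge t-3$. The power of $b$ in Theorem 1 therefore has the right order of growth.

**Theorem 3 (Repeated squaring in space).** *Let $n\ge3$. For every $t\ge1$ there is a quantifier-free formula of $\mathsf{EL}(\mathbb R^n)$ of depth $4t$ whose support has at least $m^{2^t}$ components on a record of $O(m)$ convex pieces with precision $O(\log m)$, for every $m\ge2$. The implied constants depend on $t$.*

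*Proof.* See Appendix A.3. ∎

Let $e_n(k)$ be the infimum of the numbers $e$ such that every quantifier-free formula of depth at most $k$ has supports computable in time $N^eb^{O(1)}$ on convex ensembles in $\mathbb R^n$. The power of $b$ may depend on the formula.

**Corollary 2 (Classification by dimension).** *For $k\ge1$,*
$$e_1(k)=1,\qquad e_2(k)=3,\qquad 2^{\lfloor k/4\rfloor}\le e_n(k)\le c_n^{k+1}\quad(n\ge3).$$

*Proof.* On the line, sort the intervals and use the endpoint arithmetic of Zhang et al. (2026) with two-sided windows. The other statements follow from Theorems 1–3 and Proposition 1. ∎

### 6.2 Truth at a Reference Point

Hardness remains when only one truth value is requested.

**Theorem 4 (Parameterized complexity).** *Consider deciding whether a quantifier-free formula $\varphi$ holds at a rational point of a record of convex ensembles, with parameter $|\varphi|$. Let $b$ also bound the precision of that point.*

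1. *In the plane, the problem is fixed-parameter tractable when $b\le c(\varphi)\log N$, for any computable function $c$.*
2. *In the plane, it is W[1]-hard with $b\le c(\varphi)N$, for some computable $c$.*
3. *In $\mathbb R^3$, it is W[1]-hard with $b\le c(\varphi)\log N$, for some computable $c$.*

*Proof.* See Appendix A.4. ∎

### 6.3 Scope and Assumptions

The results concern variable-free formulas with fixed radii. The constants in Theorem 1 depend on those radii and may be large, and no implementation is reported. Convexity enters the planar bound through Lemma 3. We make no claim for curved pieces that are not convex.

The cubic lower bound applies to computing the support. Whether truth at a single point of the plane can always be decided in subcubic time at logarithmic precision remains open.

## 7 Conclusion

For quantifier-free formulas over convex annotations, semi-algebraic closure conceals a sharp difference between dimensions. In the plane, a line can meet many corner-generated arcs only if many earlier corners form flat sets. Their number grows by at most a factor proportional to the precision at each level, which holds the exponent of $N$ at three. In space, a constant number of operators squares the number of components.

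Natural next questions are the exact power of $b$ in the plane, the effect of quantified radii, and conditions on three-dimensional annotations that restore a fixed exponent.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

*Correctness in the squares.* Suppose that, in each square of $\mathcal Q_j$, all subformulas of depth at most $j$ are constant on the cells of $\mathcal A_j$ and correctly recorded.

In step 3, the collected sets lie in $\overline A$ and include every point of $\overline A$ within distance $r$ of $Q$. They therefore determine both $D\cap Q$ and $\partial D\cap Q$. If one of them meets $Q$, then $Q\subseteq D$, because $Q$ has diameter less than $r$. A subformula of depth at most $j+1$ is a Boolean combination of labels and members of $\mathcal D_{j+1}$. This completes the induction.

*Correctness outside the squares.* Put
$$B=W_0\cup\bigcup_{D\in\mathcal D_k}K_{k-1}(D).$$
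This compact set lies in the interior of $\Omega$. By Lemma 1, (P), and (L), the truth of $\varphi$ is locally constant on $\Pi\setminus B$ and on $\mathbb R^2\setminus(\Pi\cup B)$.

Every primary arc ends in $W_0$. Hence each component of these two sets has a point of $B$ in its closure, and so enters $\Omega$. Step 4 is therefore correct.

*Size at depth zero.* Let $T_j$ be the total size of the subdivisions $\mathcal A_j(Q)$. The arrangement of outline arcs has size $O(N^2)$. Each of the $O(N)$ arcs has $O(1)$ components of intersection with each side of the $O(N^2)$ squares. Thus $T_0=O(N^3)$.

*The inductive count.* Assume $T_j=O(N^3b^j)$, so that $\log T_j=O(b)$. Each cell is collected for $O(1)$ squares. Lemma 5 therefore produces
$$M=O(T_j\log T_j)=O(N^3b^{j+1})$$
features in total. We count the isolated intersections in the overlays.

Intersections with the sides of squares number $O(M)$. So do intersections between two dilated boundaries, by Lemma 4.

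It remains to count intersections of a boundary $\partial D$ with outline arcs. Cut the arcs of $\partial D$ at the points of $W_0$, which adds $O(N^2)$ features. Let $e$ be a resulting arc. There are two cases.

- The arc $e$ shares a subarc with a primary arc. It is then contained in that arc, by analyticity and because it avoids the endpoints. By (P), it has no isolated intersection with an outline arc.
- The set $e\cap\Pi$ is finite. Lemma 1 and compactness of $K_j(D)$ then give $e\subseteq K_j(D)$.

Cut the arcs of the second kind at the guide lines. By Corollary 1 there are $O(N\cdot N^2b^{j+1})$ cut points, and each belongs to $O(1)$ features. Each resulting subarc lies in an open face of the guide-line arrangement. By Lemma 3 it meets the outlines of $O(1)$ pieces, and by (S1) it does so in $O(1)$ points.

Fact (S5) now gives
$$T_{j+1}=O\bigl(T_0+M+N^3b^{j+1}\bigr)=O(N^3b^{j+1}).$$
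Outside $\Omega$, primary arcs do not cross one another. Step 4 therefore adds $O(N^3)$ cells.

*Time.* By (S2), binary search locates each point of $W_0$ in the grid with $O(b)$ operations. The arrangement of outline arcs is labeled with $O(N^3)$ operations, by testing each cell against each piece. Cutting it into squares and performing step 4 take $O(N^3\log N)$ operations. Round $j$ of step 3 takes
$$O(T_j\log^2T_j+T_{j+1}\log T_{j+1})=O(N^3b^{j+2})$$
operations. The total is $O(N^3b^{k+1})$.

*Point annotations.* If all pieces are points, there are no primary arcs and only $O(N)$ squares. Then $T_0=O(N)$ and $T_{j+1}=O(T_j\log T_j)$, which gives the last assertion. ∎

### A.2 Proof of Theorem 2

*Part 1.* Put $\epsilon=1/(6m^2)$. Over the range $-1\le x\le3m^2$, label the segments
$$y=\epsilon(x-6mi)\ \text{ by }p,\qquad y=-\epsilon(x-6j)\ \text{ by }p',\qquad y=\frac{l}{2m}\ \text{ by }p'',$$
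for $0\le i,j,l<m$. Segments with the same label are parallel and disjoint.

The support of $p\wedge p'$ consists of $m^2$ points with abscissae $3(mi+j)$ and with $|y|<1/2$. The open unit discs about them are disjoint, and each cuts a chord from every $p''$-segment. Thus $p''\wedge\Diamond_1(p\wedge p')$ has $m^3$ components.

*Part 2.* We first show how open windows express closure.

**Lemma 6.** *Let $U$ be a subset of a compact convex set $Y$, and let $x\in\partial Y$. Then $x\in\Box_1\Diamond_1U$ if and only if $x\in\overline U$.*

*Proof.* The condition says that every open unit ball containing $x$ meets $U$. This holds if $x\in\overline U$. Otherwise take a closed unit ball touching $Y$ only at $x$. It has positive distance from $\overline U$. Moving it slightly toward $x$ gives an open unit ball that contains $x$ and misses $U$. ∎

The next construction is given in both the plane and space, because Theorem 4 uses both versions. Let $\sigma=1/8$ in the plane and $\sigma=1/(8m)$ in space, and put $s=\sigma^2$. For $0<h\le s$, define
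$$u(h)=\sqrt{2h-h^2},\qquad v(h)=\sqrt{2sh-h^2}.$$
Then
$$h\le u^2,\qquad \sigma u/\sqrt2\le v\le\sigma u, \tag{2}$$
and $u+v$ increases from $0$ to a value of at least $\sigma$.

For $0<g\le1$, a *$g$-ladder* is a sequence of positive rationals $y_1,\dots,y_m$ such that
$$y_1\le\sigma g/2,\qquad y_{i+1}\le(1-3\sigma)y_i .$$
Define $h_i$ by $u(h_i)+v(h_i)=y_i$, and write $u_i=u(h_i)$ and $v_i=v(h_i)$. By (2), we have $h_i\le sg^2/4\le g^2/256$.

Let the label $H$ consist of the $m$ segments $[-2,2]\times\{1-h_i\}$ in the first coordinate plane. Define a label $L$ and a radius $\varrho$ as follows:

- in the plane, $L=[-2,2]\times\{1-s\}$ and $\varrho=1/64$;
- in space, $L=[-2,2]\times\{(1-s,\sqrt{1-s^2})\}$ and $\varrho=1$.

For a formula $X$, put
$$X_1=H\wedge\neg\Diamond_1X\wedge\Box_1\Diamond_2X,\qquad X_2=L\wedge\Diamond_\varrho X_1,\qquad X^+=L\wedge\neg X_2\wedge\Box_1\Diamond_1X_2 .$$
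This adds five to the depth. The formula does not depend on $m$ or on the ladder.

**Lemma 7 (Refinement).** *Let $X$ be a finite $g$-separated subset of $[-1,1]$ on the first axis. Then $X^+$ consists of the $4m|X|$ points of $L$ with abscissae*
$$p\pm u_i\pm v_i\qquad(p\in X,\ 1\le i\le m).$$
*These points are $\sigma y_m$-separated.*

*Proof.* We claim that $X_1$ is the set of points of $H$ at distance exactly 1 from $X$. Since $u_i\le g/16$, these are the points $(p\pm u_i,1-h_i)$. They satisfy $\Box_1\Diamond_2X$ by the triangle inequality.

Now let $x=(x_1,1-h_i)$ have distance greater than 1 from $X$. We find $c$ with $|c-x|<1$ and $d(c,X)\ge2$.

- If $|x_1-p|\le g/4$ for some $p\in X$, take $c=p+2(x-p)/|x-p|$. Its abscissa is within $g/2$ of $p$, so $d(c,X)=2$. Also $|c-x|=2-|x-p|<1$.
- Otherwise take $c=(x_1,2-2h_i)$. Then $d(c,X)^2>g^2/16+4-8h_i\ge4$.

Thus $x\notin\Box_1\Diamond_2X$, which proves the claim.

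In either dimension, the ball of radius $\varrho$ about a point of $X_1$ with second coordinate $1-h_i$ cuts from $L$ an open interval of half-length $v_i$. By (2), the interval $[u_i-v_i,u_i+v_i]$ lies in $[(1-2\sigma)y_i,y_i]$ and has length at least $\sigma y_i$.

The ladder condition leaves a gap of at least $\sigma y_i$ between the intervals for $i$ and $i+1$. The gaps between opposite signs and between different $p$ are larger than $\sigma y_m$. By Lemma 6, the formula $X^+$ selects exactly the endpoints of these intervals. ∎

Iterate the lemma $t$ times, starting from $X=\{0\}$ and $g_0=1$. Use fresh labels in each round, translated so that the previous segment $L$ serves as the first axis. In round $j$ put $y_0=\sigma g_{j-1}/2$, and use
$$y_i=2^{-i}y_0\ \text{ in the plane},\qquad y_i=(1-4\sigma i)\,y_0\ \text{ in space}. \tag{3}$$
Set $g_j=\sigma y_m$.

Both sequences satisfy $y_{i+1}\le(1-4\sigma)y_i$ for $0\le i<m$, so they are ladders. Abscissae move by at most $\sum_jg_j/16\le1/8$ in total, so the lemma applies in every round.

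The final support has $(4m)^t$ points, and the record has $O(tm)$ pieces. Each piece has a description of absolutely bounded length in terms of $s$, the round number, and a ladder entry. The precision is $O(tm)$ in the plane and $O(t\log m)$ in space. The planar case proves part 2. ∎

### A.3 Proof of Theorem 3

First let $n=3$. For a small rational $h>0$, chosen below, put $\rho_0=\sqrt{1-h^2}$. Let $C$ be the cylindrical surface
$$x^2+y^2=\rho_0^2,\qquad |z|\le1,$$
with coordinates $(\theta,z)$. Let $Z$ be the part $|z|\le1$ of its axis.

The set $C$ is the difference of two convex pieces, and so is any horizontal circle. Such sets are thus supports of depth zero. A point of $C$ and a point of $Z$ are at distance less than 1 exactly when their heights differ by less than $h$.

Call $P\subseteq C$ an *$(M,g,\tau)$-row at height $z_0$* if there are $g$-separated angles $\theta_1,\dots,\theta_M$ such that $P$ lies in the union of the boxes
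$$|\theta-\theta_i|\le\tau,\qquad |z-z_0|\le\tau,$$
and meets each of them. If $g>2\tau$, such a set has at least $M$ components.

**Lemma 8 (Squaring).** *There are absolute rational constants $0<c_0\le1/200$ and $0<c_1\le1\le c_2$ with the following property. Let $P$ be an $(M,g,\tau)$-row at height $z_0$, where*
$$g\le1,\qquad \tau\le c_0g,\qquad h\le\tau^4,\qquad |\theta_i|\le3/4,\qquad |z_0|\le1/2 .$$
*A fixed formula of depth four in $P$, using $O(1)$ further pieces, defines a $(2M^2,c_1g\tau^2,c_2\tau^3)$-row at height $z_0+10\tau$. Each new angle is within $41\tau$ of an old one.*

*Proof.* Put $w=10\tau$ and $\epsilon=10\tau^3$. Let $\Gamma$ be the circle about the axis at height $z_0$ with radius $\rho_1=\rho_0+\sqrt{1-w^2}$. Let $E$ be the part $|x|,|y|\le1$ of the plane
$$z=z_0+w-\epsilon(2+y).$$
Define
$$
\begin{aligned}
J&=\Gamma\wedge\Diamond_1P, & U&=C\wedge\Diamond_1J,\\
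B&=C\wedge\Diamond_1\bigl(Z\wedge\Diamond_1(E\wedge U)\bigr), & P^+&=B\wedge\neg U\wedge\Box_1\Diamond_1U .
\end{aligned}
$$
The set $U$ will consist of $M$ patches and $B$ of $M$ thin bands. Every band crosses the boundary of every patch twice.

*Patches.* The squared distance from $(\theta,z)\in C$ to the point of $\Gamma$ at angle $\phi$ is
$$1-w^2+4\rho_0\rho_1\sin^2\frac{\theta-\phi}{2}+(z-z_0)^2 .$$
It is less than 1 exactly when $|z-z_0|<w$ and $|\theta-\phi|<\beta(z-z_0)$, where
$$\beta(\zeta)=2\arcsin\sqrt{\frac{w^2-\zeta^2}{4\rho_0\rho_1}} .$$
We have $4\le4\rho_0\rho_1\le8$. Hence $\beta\le20\tau$ everywhere, and $\beta(\zeta)\ge7\tau$ for $|\zeta|\le\tau$.

All arcs of $\Gamma$ generated by points of the $i$th box therefore contain the angle $\theta_i$. Their union is an open arc $(\alpha_i^-,\alpha_i^+)$ with
$$6\tau\le\pm(\alpha_i^\pm-\theta_i)\le21\tau .$$
Consequently $U$ is the union of the patches
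$$|z-z_0|<w,\qquad \alpha_i^--\beta(z-z_0)<\theta<\alpha_i^++\beta(z-z_0).$$
The $i$th patch lies within angle $41\tau$ of $\theta_i$, so the patches have disjoint closures.

*Bands.* Define the *level* of a point at height $z$ to be $\lambda=(z_0+w-z)/\epsilon$. The point of $E\cap C$ at angle $\theta$ has level $2+\rho_0\sin\theta$. Put $\lambda_l=2+\rho_0\sin\theta_l$. These numbers lie in $[1,3]$ and are $g/2$-separated.

The set $E\cap U$ contains a point of each level $\lambda_l$, and all its points have level within $41\tau$ of some $\lambda_l$. Passing to the axis and back changes height by less than $2h\le\epsilon\tau$. Thus $B$ contains the entire circle of $C$ at each level $\lambda_l$. All points of $B$ have level within $42\tau$ of some $\lambda_l$.

*Crossings.* Lemma 6, applied to the solid cylinder, gives $P^+=B\cap(\overline U\setminus U)$. At a level $\lambda\in[1/2,4]$, the set $\overline U\setminus U$ consists of the $2M$ points with angles $\alpha_i^\pm\pm\omega(\lambda)$, where the two signs agree and
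$$\omega(\lambda)=\beta(w-\epsilon\lambda)=2\arcsin\left(10\tau^2\sqrt{\frac{\lambda(2-\tau^2\lambda)}{4\rho_0\rho_1}}\right).$$
On $[1/2,4]$, the derivative of $\omega$ lies between two positive absolute multiples of $\tau^2$.

Take as new angles the $2M^2$ numbers $\alpha_i^\pm\pm\omega(\lambda_l)$. Those with the same $i$ and the same sign are $\Omega(g\tau^2)$-separated. All other pairs are at least $12\tau$ apart.

The set $P^+$ contains a point at each new angle, at the corresponding level $\lambda_l$. Every point of $P^+$ is within $O(\tau^3)$ of a new angle, and its height is within $4\epsilon=40\tau^3$ of $z_0+w$. This proves the lemma. ∎

Start with $m$ points of $C$ at height zero, with $\sin\theta_i=i/(2m)$ for $1\le i\le m$. Put
$$g_0=\frac1{2m},\qquad \tau_0=c_0(c_1/c_2)^tg_0,\qquad g_{j+1}=c_1g_j\tau_j^2,\qquad \tau_{j+1}=c_2\tau_j^3,$$
and let $h=\min_{j\le t}\tau_j^4$.

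Each round multiplies $\tau_j/g_j$ by $c_2/c_1$, so $\tau_j\le c_0g_j$ for all $j\le t$. Moreover $g_{j+1}\le g_j/2$, and hence $\sum_j\tau_j\le c_0$. The angles therefore remain within $\pi/6+41c_0<3/4$ of zero, and the heights remain below $1/2$.

Lemma 8 thus applies $t$ times. The result has depth $4t$ and at least $m^{2^t}$ components. The record has $m+O(t)$ pieces. For fixed $t$, the rationals $g_j$, $\tau_j$, and $h$ have $O(\log m)$ bits, and every piece has a description of absolutely bounded length in terms of such numbers.

For $n>3$, place the record in $\mathbb R^3\times\{0\}$. Add a label $G$ for a three-dimensional cube containing the pieces with margin greater than $4t$. After eliminating $\Box$, replace each $\Diamond_1\psi$ by $\Diamond_1(G\wedge\psi)$. Induction on depth shows that truth values on $C$ are unchanged. The final support is contained in $C$, so it is unchanged as well. ∎

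### A.4 Proof of Theorem 4

*Part 1.* Run Algorithm 1 and test the reference point against its output. The constructions in (S1)–(S5) are effective in the formula. The number of operations is $O(N^3\log^{k+1}N)$, each on numbers of $O(\log N)$ bits. This is at most $f(\varphi)N^4$ bit operations for a computable $f$.

*The source problem.* For parts 2 and 3 we reduce from $t$-SUM. The input consists of $t$ lists $(a_{j,i})_{i\le m}$ of integers in $[0,V]$ and a target $a^*\in[0,tV]$. The question is whether one entry from each list can be chosen to sum to $a^*$.

This problem is W[1]-hard even when $\log V=O_t(\log m)$ (cf. Downey and Fellows, 1995). For completeness, encode $q$-Clique on the vertex set $\{1,\dots,\mu\}$ as follows. Use one list for each of the $q$ vertices of the clique and one for each pair. Reserve a base-$(2\mu+1)$ digit for each incidence between a vertex list and a pair list.

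A vertex $x$ contributes $x$ to all digits of its list. An oriented edge $(x,y)$ contributes $\mu-x$ and $\mu-y$ to the two digits of its list. The target has $\mu$ in every digit. There are no carries, so the solutions are the cliques. Pad the lists by repetition to length $m=\mu^2$.

*Two runs.* Run the construction of Appendix A.2 twice, with the same segments $L$. The first run starts at $0$ and uses the ladders (3), written $y_{j,i}$ in round $j$. Put
$$\Xi=\frac{2tV}{\sigma},\qquad \eta=\frac{g_t}{4t(\Xi+V)} .$$
The second run starts at $-\eta(t\Xi+a^*)$ and uses
$$y'_{j,i}=y_{j,i}+\eta(\Xi+a_{j,i}).$$

Each increment is at most $g_t/(4t)\le\sigma y_{j,m}$. Since (3) satisfies the ladder inequalities with $4\sigma$ in place of $3\sigma$, the perturbed sequence is still a $g_{j-1}$-ladder. Its last entry has not decreased, and the starting point lies within $1/4$ of zero. Lemma 7 therefore applies to both runs with the same $g_j$.

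*Effect of an increment.* All the parameters $h$ are at most $s/4$. In this range,
$$u'(h)=\frac{1-h}{u},\qquad v'(h)=\frac{s-h}{v},$$
and (2) gives $\tfrac34\sigma u'\le v'\le u'$. If $u+v$ increases by $\hat y$, the corresponding increments therefore satisfy
$$\sigma\hat y/2\le\hat v\le\hat u .$$
So the offset $u+v$ increases by exactly $\hat y$. Each of the other three offsets $\pm u\pm v$ increases by at most $(1-\sigma)\hat y$. All four change by at most $\hat y$ in absolute value.

*Comparison.* Say that two final points, one from each run, *correspond* if they use the same indices and signs in every round. Corresponding points differ by at most $g_t/2$, while the first run is $g_t$-separated. Hence only corresponding points can coincide.

If some round uses an offset other than $u+v$, the second point minus the first is at most
$$-\eta(t\Xi+a^*)+\eta(t\Xi+tV)-\sigma\eta\,\Xi\ \le\ -\eta tV\ <\ 0 .$$
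If every round uses $u+v$, with indices $i_1,\dots,i_t$, the difference is exactly
$$\eta\Bigl(\sum_{j=1}^t a_{j,i_j}-a^*\Bigr).$$

Thus the final supports $X$ and $X'$ intersect if and only if the $t$-SUM instance has a solution. Evaluate $\Diamond_3(X\wedge X')$ at a rational point within distance 1 of the midpoint of the last segment $L$.

The formula depends only on $t$ and the dimension, and $N=\Theta(tm)$. The precision is $O(tm+\log V)$ in the plane and $O(t\log m+\log V)$ in space. This proves parts 2 and 3. ∎

## References

Agarwal, P.K., Cohen, R., Halperin, D., Mulzer, W., 2019. Maintaining the union of unit discs under insertions with near-optimal overhead. *Proc. SoCG*.

Banci Buonamici, F., Belmonte, G., Ciancia, V., Latella, D., Massink, M., 2020. Spatial logics and model checking for medical imaging. *Int. J. Softw. Tools Technol. Transf.* 22.

Basu, S., Pollack, R., Roy, M.-F., 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

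Berberich, E., Halperin, D., Kerber, M., Pogalnikova, R., 2012. Deconstructing approximate offsets. *Discrete Comput. Geom.* 48.

Bezhanishvili, N., Ciancia, V., Gabelaia, D., Grilletti, G., Latella, D., Massink, M., 2022. Geometric model checking of continuous space. *Log. Methods Comput. Sci.* 18(4).

Bochnak, J., Coste, M., Roy, M.-F., 1998. *Real Algebraic Geometry*. Springer.

Brönnimann, H., Devillers, O., 1999. The union of unit balls has quadratic complexity, even if they all contain the origin. INRIA research report.

Downey, R.G., Fellows, M.R., 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.* 141.

Droste, M., Zhang, G.-Q., 2026. Discrete Linear Ensemble Logic: Decidability, expressiveness, and axiomatization. arXiv:2608.11496.

Erickson, J., 2003. Nice point sets can have nasty Delaunay triangulations. *Discrete Comput. Geom.* 30.

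Kedem, K., Livne, R., Pach, J., Sharir, M., 1986. On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles. *Discrete Comput. Geom.* 1.

van Kreveld, M., Miltzow, T., Ophelders, T., Sonke, W., Vermeulen, J.L., 2022. Between shapes, using the Hausdorff distance. *Comput. Geom.* 100.

Rossignac, J.R., Requicha, A.A.G., 1986. Offsetting operations in solid modelling. *Comput. Aided Geom. Design* 3.

Sharir, M., Agarwal, P.K., 1995. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press.

Wolff, T., 2000. Local smoothing type estimates on $L^p$ for large $p$. *Geom. Funct. Anal.* 10.

Yap, C.K., 1987. An $O(n\log n)$ algorithm for the Voronoi diagram of a set of simple curve segments. *Discrete Comput. Geom.* 2.

Zhang, G.-Q., 2024. Temporal Ensemble Logic. arXiv preprint.

Zhang, G.-Q., Hao, X., Huang, Y., Li, X., Cui, L., 2026. Rational Ensemble Logic for cohort discovery with real-world electrophysiology data. arXiv preprint, November 2026.
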